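# Which Outcomes Can Supervise a Latent Subgroup? The Computational Complexity of Change-Plane Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a change-plane generalized linear model, an unknown hyperplane separates two subpopulations with different regression coefficients. We ask when such a model can be learned efficiently if the numbers of features and regressors grow and their joint distribution is arbitrary. The family and an analytic link are taken as known, and the realized linear predictor as bounded by a constant. The answer depends on the outcome. For Gaussian, Poisson, gamma, inverse Gaussian and negative binomial outcomes, and for binomial outcomes with at least four trials, we estimate the regression function in polynomial time, with an exponent that depends on the bound. For two or three trials, quasi-polynomial time suffices. For a binary outcome with the logistic link, no polynomial-time procedure exists unless worst-case lattice problems have polynomial-time quantum algorithms. In the polynomial cases we also recover a separating hyperplane, provided that the two treatment effects are separated and the treatment probabilities are bounded away from zero.

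*Some key words*: Change plane; Computational complexity; Forster transform; Generalized linear model; Latent supervised learning; Learning with errors; Subgroup analysis.

## 1. INTRODUCTION

The patients who respond to a treatment are seldom labelled as such. A rule that identifies them has to be learned from an outcome, which also depends on confounders whose effects are unknown. Wei & Kosorok (2013b), extending the latent supervised learning of Wei & Kosorok (2013a), proposed the following model for this task.

Let $X\in\mathbb R^p$ be a vector of features. Let $Z$ contain the regressors whose coefficients differ between subgroups, and $U$ those whose coefficients are shared. Write $d$ for the dimension of $(Z,U)$. Given the covariates, the outcome $Y$ has density
$$c(y)\exp\{\zeta y-b(\zeta)\}$$
with respect to Lebesgue measure or counting measure on the integers. The link determines $\zeta=\zeta(\eta)$ from the linear predictor
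$$\eta=\begin{cases}\eta_1=\beta_1^TZ+\delta^TU,&\omega^TX<\gamma,\\ \eta_2=\beta_2^TZ+\delta^TU,&\omega^TX\ge\gamma.\end{cases}\tag{1}$$
All coefficients are unknown, and $X$ may overlap with $Z$ and $U$.

The central difficulty with (1) is computational. Wei & Kosorok (2013b) maximize the likelihood over a short list of directions obtained by sliced inverse regression (Li, 1991). Their consistency result is for fixed dimension and requires the linearity condition on $X$. In simulations they found that Gaussian, Poisson and ten-trial binomial outcomes behaved alike, while Bernoulli outcomes were more difficult.

We show that, over arbitrary designs with a bounded linear predictor, the same division holds as a matter of computational complexity. The first three families can be learned in polynomial time (Theorem 1). The Bernoulli family cannot, under a standard lattice assumption (Theorem 3). A second binomial trial is already enough for quasi-polynomial time (Theorem 2).

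Much is now known about the statistical behaviour of change-plane estimators. Mukherjee et al. (2021) obtain rates in growing dimension, Kang et al. (2022) derive limit distributions, and Ohnishi & Li (2026) develop a Bayesian theory. Computation has relied on smoothed nonconvex criteria (Seo & Linton, 2007) or mixed integer programming (Lee et al., 2021), without polynomial bounds on running time. Guarantees for related mixtures of experts assume Gaussian covariates (Makkuva et al., 2019).

Distribution-free algorithms exist for the two ingredients of (1) separately: a single generalized linear model (Kakade et al., 2011), and a halfspace with noisy labels (Blum et al., 1998; Diakonikolas et al., 2019). In (1), however, the outcome becomes a noisy label only after the regressions are known, and the regressions are easy to fit only after the labels are known.

For switched linear systems, Vidal et al. (2003) break this circle with the identity $(\eta-\eta_1)(\eta-\eta_2)=0$, which does not involve the subgroup. With a log or logistic link, count data provide no unbiased estimator of $\eta$ to substitute into it. One can approximate the link by a polynomial (Shalev-Shwartz et al., 2011; Goel & Klivans, 2019), but accuracy $\varepsilon$ then requires a degree that grows with $1/\varepsilon$. Without norm bounds, the cost is superpolynomial.

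Our main device keeps the degree fixed. The approximating polynomial varies from subject to subject, and its error is a small multiple of the current fitting error. An iteration based on five slices of $Y$ then halves that error at every pass.

## 2. METHODOLOGY

### 2·1. *Slices and notation*

The following conditions are in force throughout.

*Condition* 1. There is a known constant $B$ such that $|\eta|\le B$ almost surely.

*Condition* 2. The family, including any dispersion parameter, and the link are fixed and known. On a neighbourhood of $[-B,B]$, the function $\zeta(\cdot)$ is real analytic, has nonzero derivative, and takes values in the interior of the natural parameter space. This function and the statistics $H_j$ below can be evaluated to inverse-polynomial accuracy in polynomial time.

*Condition* 3. Observations are independent and identically distributed, and each covariate is a rational number of at most $L$ bits.

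Condition 1 restricts only the predictor of the subgroup to which a subject belongs. Condition 3 serves to define running time; our sample sizes do not depend on $L$. Nothing else is assumed about the covariates.

A procedure *learns* (1) if, given $\varepsilon\in(0,1/2)$, it returns with probability at least $0.9$ a function $\hat\eta$ of the covariates with $E(\hat\eta-\eta)^2\le\varepsilon$. It must do so for every design and parameter satisfying the conditions. Its running time also bounds its sample size and the time needed to evaluate $\hat\eta$.

Say that the family has *order at least $k$* if there are $\tau>0$ and a bounded set $I$ of positive measure such that $c(y)$ is bounded away from zero on each slice $I+j\tau$, $j=0,\ldots,k$. The binomial family with $m$ trials has order $m$. The Gaussian, Poisson, gamma, inverse Gaussian and negative binomial families have every order.

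Put $H_j=1\{Y\in I+j\tau\}/c(Y)$, $R(u)=\exp\{\tau\zeta(u)\}$ and $r=R(\eta)$. Translating the slice gives
$$E(H_j\mid X,Z,U)=a\,r^j\quad(j=0,\ldots,k),\qquad a=\int_I\exp\{\zeta y-b(\zeta)\}.\tag{2}$$
The $H_j$ are bounded, and $a$ lies in a fixed interval $[a_-,a_+]\subset(0,\infty)$. The map $R$ is bi-Lipschitz from $[-B,B]$ onto an interval $[r_-,r_+]\subset(0,\infty)$. It therefore suffices to estimate $r$.

We write $K$ for constants that depend only on the family, the link and $B$, and that may change from line to line. A function of the covariates is *known* if the procedure can already evaluate it. For a vector $\phi$ of functions, $\operatorname{span}\phi$ is the set of their linear combinations with constant coefficients, and $\phi^{\otimes j}$ lists their $j$-fold products. The norm of a polynomial is the Euclidean norm of its coefficient vector.

We repeatedly *normalize* a known vector $\phi$ of $N$ functions, one of them equal to 1, with respect to a known weight $\rho\in[0,1]$. By Lemma 1 in Appendix 1, this produces a known function $s\in[0,1]$ and a known vector $\hat\phi$ with $\|\hat\phi\|\le1$ such that
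$$\{s\ell:\ell\in\operatorname{span}\phi\}=\operatorname{span}\hat\phi,\qquad E\{\rho(\theta^T\hat\phi)^2\}\ge\frac{E\rho}{4N}\|\theta\|^2\quad\text{for all }\theta.\tag{3}$$
Moreover $s=\theta^T\hat\phi$ for some unit vector $\theta$. It follows from (3) that
$$\sup\,(s\ell)^2\le 4N\,E(\rho s^2\ell^2)/E\rho\qquad(\ell\in\operatorname{span}\phi).\tag{4}$$

### 2·2. *The estimator*

The first stage constructs features in which both regressions are nearly linear. It needs order at least four and has an accuracy parameter $\xi\in(0,1/2)$. It maintains a polynomial $Q(t)$ of degree at most two, whose coefficients are known functions, with $\|Q\|=1$ at every covariate value. The aim is to make $Q(r)$ small. Initially $Q=1$. Let $\alpha=1/\{6(1+r_+)^2\}$.

*Step* 1. At each covariate value, use Lemma 2 in Appendix 1 to obtain a polynomial $\pi$ of degree at most $D$ with
$$|R(u)-\pi(u)|\le\alpha\,|Q\{R(u)\}|\qquad(|u|\le B).\tag{5}$$
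The degree $D$ is a constant. Let $\phi$ list the monomials in $(Z,U)$ of degree at most $D$, together with their products with the coefficients of $\pi$. Its length is $N\le(D+2)(d+1)^D$.

*Step* 2. Set $\rho=1$ and repeat the following round while $E\rho>\xi$. Normalize $\phi^{\otimes2}$ with respect to $\rho$. For $\theta=(\theta_0,\theta_1,\theta_2)$, put $Q_\theta(t)=\sum_{j=0}^2(\theta_j^T\hat\phi)t^j$. Choose a unit vector $\theta$ minimizing the quadratic form
$$F(\theta)=E\big[\rho a\{Q_\theta(r)^2-Q(r)^2\|Q_\theta\|^2/6\}\big],\tag{6}$$
and replace $\rho$ by $\rho(1-\|Q_\theta\|^2)$. By (2), the matrix of $F$ can be estimated from $H_0,\ldots,H_4$.

*Step* 3. Let $\rho_i$ be the weight at the start of round $i$, and $q_i$ the coefficient vector of the polynomial chosen in that round. Let $\rho_*$ be the final weight, and set
$$M=\sum_i\rho_iq_iq_i^T+\rho_*\operatorname{diag}(1,0,0).$$
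The new $Q$ has as coefficients the column of $M$ with the largest diagonal entry, scaled to unit length. Carry out Steps 1–3 a total of $\lceil\log_2(1/\xi)\rceil$ times. Then perform Step 1 once more and retain $\phi$.

The second stage turns these features into a prediction. It uses only $H_0,H_1,H_2$.

*Step* 4. Set $\rho=1$ and repeat the following round while $E\rho>\varepsilon$. Normalize $\phi^{\otimes3}$ with respect to $\rho$, and form two candidate pairs $(\lambda,g)$.

(a) Take $\lambda=s^2$. Let $g$ be the output of Lemma 4 in Appendix 2, applied to observations retained with probability $\rho s^2$.

(b) With $l_j=\theta_j^T\hat\phi$, choose a unit vector $(\theta_0,\theta_1)$ minimizing
$$E\{\rho a(l_1r-l_0)^2\}\big/E\{\rho(l_0^2+l_1^2)\}.\tag{7}$$
Take $\lambda=l_0^2+l_1^2$. Let $g$ be $l_0/l_1$ clipped to $[r_-,r_+]$, with $g=r_-$ if $l_1=0$.

Keep the pair with the smaller value of $E\{\rho\lambda a(r-g)^2\}/E(\rho\lambda)$, and replace $\rho$ by $\rho(1-\lambda)$.

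*Step* 5. With $i$ indexing the rounds of Step 4 and $\rho_*$ its final weight, clip $\sum_i\rho_i\lambda_ig_i+\rho_*r_-$ to $[r_-,r_+]$. Apply $R^{-1}$ to obtain $\hat\eta$.

*Remark* 1. Every expectation above is the mean of a bounded observable, and is estimated from fresh observations. Inverse-polynomial accuracy suffices for (6). It also suffices for the ratios in Step 4, whose denominators are at least $\varepsilon/(4N^3)$ by (3). A test such as $E\rho>\xi$ is implemented so that continuing implies $E\rho\ge\xi$ and stopping implies $E\rho\le2\xi$. There are polynomially many estimates and subroutine calls, and each failure probability can be reduced at logarithmic cost. We argue throughout on the event, of probability at least $0.9$, that all of them succeed.

*Remark* 2. Weights, predictions and the coefficients of $Q$ and $\pi$ are bounded. They are rounded to grids of inverse-polynomial mesh, and the rounding is absorbed in the additive errors below. Raw covariates are never rounded, and the norms in Lemma 1 may be replaced by slightly larger rational numbers. Membership of a span is therefore exact, and bit lengths do not accumulate over the iterations.

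*Remark* 3. Solving a problem on part of the population and then renormalizing the remainder follows Blum et al. (1998) and Diakonikolas et al. (2021). In Step 2 the error guarantee is relative to the weight removed, so the dimension affects the number of rounds but not the contraction factor.

### 2·3. *Theoretical results*

**THEOREM 1 (POLYNOMIAL TIME).** *Under Conditions 1–3, if the family has order at least four, then model* (1) *can be learned in time polynomial in $p$, $d$, $L$ and $1/\varepsilon$. The polynomial, including its degree, depends only on the family, the link and $B$.*

The proof treats the two stages separately. For functions $A_1,A_2\in\operatorname{span}\phi$, write $A$ for the one that corresponds to the subject's subgroup and $A'$ for the other. Put
$$e=r-A,\qquad S=A_1+A_2.$$
If $|e|\le1$, then $|A|\le r_++1$ and $|A'|\le|S|+r_++1$.

**PROPOSITION 1.** *If the family has order at least four, Steps 1–3 take time polynomial in $p$, $d$, $L$ and $1/\xi$. For the resulting $\phi$, there are $A_1,A_2\in\operatorname{span}\phi$ with $|e|\le1$ and $Ee^2\le K\xi$.*

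*Proof.* Consider one pass, and put $A_j=\pi(\eta_j)$, which belongs to $\operatorname{span}\phi$. By (5) and Condition 1,
$$|e|\le\alpha|Q(r)|\le1.\tag{8}$$
The polynomial $Q^*(t)=(t-A_1)(t-A_2)$ has coefficients in $\operatorname{span}\phi^{\otimes2}$, and $\|Q^*\|\ge\max(1,|S|)$. Hence $|r-A'|\le(2r_++2)\|Q^*\|$. By (8) and the choice of $\alpha$,
$$Q^*(r)^2=e^2(r-A')^2\le Q(r)^2\|Q^*\|^2/6\tag{9}$$
almost surely.

In every round, (3) gives $sQ^*=Q_{\theta^*}$ for some $\theta^*$. This vector is nonzero because the leading coefficient of $sQ^*$ is $s$. Inequality (9) is homogeneous in $Q^*$, so $F(\theta^*)\le0$. Thus the smallest eigenvalue of $F$ is nonpositive.

For any unit $\theta$, we have $\|Q_\theta\|\le1$ and, by (3), $E(\rho\|Q_\theta\|^2)\ge E\rho/(4N^2)$. Step 2 therefore ends within $O\{N^2\log(1/\xi)\}$ rounds. Estimate the matrices accurately enough that the attained values of $F$ sum to at most $\xi$.

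The weights telescope, so that
$$\operatorname{tr}M=\sum_i\rho_i\|q_i\|^2+\rho_*=1.$$
Write $\mathbf r=(1,r,r^2)^T$ and $\mathcal E=E\{aQ(r)^2\}$. Summing (6) over the rounds gives
$$E(a\,\mathbf r^TM\mathbf r)\le\mathcal E/6+K\xi.$$
The column $M_j$ selected in Step 3 satisfies $\|M_j\|\ge M_{jj}\ge1/3$. Since $M$ is positive semidefinite, $(M_j^T\mathbf r)^2\le M_{jj}\,\mathbf r^TM\mathbf r$. Consequently the new polynomial has $Q_{\rm new}(r)^2\le3\,\mathbf r^TM\mathbf r$, and
$$\mathcal E_{\rm new}\le\mathcal E/2+K\xi.$$
Initially $\mathcal E\le a_+$, so after the last pass $\mathcal E\le K\xi$. The conclusion follows from (8) and $a\ge a_-$. □

**PROPOSITION 2.** *Let the family have order at least two, and let $\phi$ be any known vector of $N$ functions that includes the constant 1. Suppose that some $A_1,A_2\in\operatorname{span}\phi$ satisfy*
$$|e|\le1,\qquad \operatorname{pr}(|e|>\varepsilon^2/p)\le\varepsilon^5/(p^2N^3).\tag{10}$$
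*Then Steps 4 and 5 give $E(\hat\eta-\eta)^2\le K\varepsilon$, in time polynomial in $N$, $p$, $L$, $1/\varepsilon$ and the cost of evaluating $\phi$.*

*Proof.* Consider a round, so that $E\rho\ge\varepsilon$. By (3), both candidates satisfy $0\le\lambda\le1$ and $E(\rho\lambda)\ge E\rho/(4N^3)$. There are therefore $O\{N^3\log(1/\varepsilon)\}$ rounds. We claim that at least one candidate satisfies
$$E\{\rho\lambda(r-g)^2\}\le K\varepsilon\,E(\rho\lambda).\tag{11}$$
Since $a\in[a_-,a_+]$, the selected candidate then does so too.

Let $E'$ denote expectation under the covariate law reweighted in proportion to $\rho s^2$. Split according to the event in (10), and apply (4) on that event. For every $\ell\in\operatorname{span}\phi^{\otimes3}$, this gives
$$E'(e^2\ell^2)\le\Big(\frac{\varepsilon^4}{p^2}+\frac{\varepsilon^5}{p^2N^3}\cdot\frac{4N^3}{\varepsilon}\Big)E'\ell^2=\frac{5\varepsilon^4}{p^2}E'\ell^2.\tag{12}$$

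Suppose first that $E'S^4\le\varepsilon^{-2}$. Taking $\ell=1$ and $\ell=S$ in (12) gives $E'\{e^2(1+S^2)\}\le10(\varepsilon/p)^2$. Lemma 4 applies to the reweighted law, and candidate (a) satisfies (11).

Suppose instead that $E'S^4>\varepsilon^{-2}$. Then $E'S^2\le(E'S^4)^{1/2}\le\varepsilon E'S^4$. The identity
$$Sr-A_1A_2=r^2-e(r-A')$$
shows that $|Sr-A_1A_2|\le K(1+|eS|)$. Put $\ell_1=S^2$ and $\ell_0=SA_1A_2$, both of which lie in $\operatorname{span}\phi^{\otimes3}$. By (12) with $\ell=S^2$,
$$E'(\ell_1r-\ell_0)^2\le K\{E'S^2+E'(e^2S^4)\}\le K\varepsilon E'\ell_1^2.$$
Thus the minimum of (7) is at most $K\varepsilon$.

For candidate (b) we also have, pointwise,
$$(l_0^2+l_1^2)(r-g)^2\le K(l_1r-l_0)^2.$$
If $|l_0|\le2r_+|l_1|$, this holds because clipping moves $l_0/l_1$ no further from $r$. Otherwise it follows from $|l_1r-l_0|\ge|l_0|/2$ and $|r-g|\le r_+$. Hence candidate (b) satisfies (11), and the claim is proved.

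The weights $\rho_i\lambda_i$ and $\rho_*$ in Step 5 sum to one, and $E\rho_*\le2\varepsilon$. Jensen's inequality and (11) bound the mean squared error for $r$ by $K\varepsilon$. Finally, $R^{-1}$ is Lipschitz. □

*Proof of Theorem* 1. The length $N$ in Proposition 1 is polynomial in $d$ and does not depend on $\xi$. We may therefore take $\xi=\varepsilon^9/(Kp^4N^3)$ with $K$ large. Markov's inequality gives (10). Apply Proposition 2, and rescale $\varepsilon$ by a constant. □

Under an arbitrary design the hyperplane need not be identifiable, and $\hat\eta$ need not have the form (1). When the subgroups differ in their response to a treatment, we can recover an explicit linear rule.

**COROLLARY 1 (CLASSIFICATION RULE).** *In the setting of Theorem 1, suppose that a treatment $T\in\{0,1\}$ enters* (1) *only as one coordinate of $Z$, and that its two coefficients differ by at least a known $\Delta>0$. Suppose also that each treatment has probability at least a known $\pi_0>0$ given the other covariates. Then, in time polynomial in $p$, $d$, $L$, $1/\varepsilon$, $1/\Delta$ and $1/\pi_0$, one can compute a halfspace in $X$ that, with probability at least $0.8$, misclassifies at most a fraction $\varepsilon$ of the population, up to interchange of the two labels.*

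*Proof.* Apply Theorem 1 with accuracy $\varepsilon'$, and form the difference between $\hat\eta$ at $T=1$ and at $T=0$. This estimates the treatment coefficient of the subject's subgroup with mean squared error at most $2\varepsilon'/\pi_0$.

Draw $n$ new subjects and take $\varepsilon'\le\pi_0\Delta^2/(1000n)$. With probability at least $0.95$, all $n$ differences are within $\Delta/5$ of their targets. On this event, two subjects belong to the same subgroup exactly when their differences are within $\Delta/2$ of each other. The sample is thus partitioned without error, and linear programming finds a halfspace consistent with the partition.

A halfspace consistent with $n$ correctly labelled observations has error at most $\varepsilon$ with probability at least $0.95$ once $n$ is a sufficiently large multiple of $p\varepsilon^{-1}\log(1/\varepsilon)$ (Blumer et al., 1989). □

## 3. EXTENSION TO OUTCOMES WITH THREE OR FOUR VALUES

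With two or three binomial trials, the fourth power of $r$ in (6) cannot be estimated. However, the pointwise accuracy $\varepsilon^2/p$ required in (10) does not depend on $N$. The first stage can therefore be replaced by a single approximation of logarithmic degree.

**THEOREM 2 (QUASI-POLYNOMIAL TIME).** *Under Conditions 1–3, if the family has order at least two and $d\ge1$, then model* (1) *can be learned in time polynomial in $L$ and $(d+1)^{\log(p/\varepsilon)}$.*

*Proof.* Since $R$ is analytic near $[-B,B]$, the error of its best polynomial approximation on that interval decreases geometrically with the degree. Hence some fixed polynomial $\pi$ of degree $D\le K\log(p/\varepsilon)$ satisfies $|R-\pi|\le\varepsilon^2/p$ there. Let $\phi$ list the monomials in $(Z,U)$ of degree at most $D$, so that $N\le(d+1)^D$. The functions $A_j=\pi(\eta_j)$ satisfy (10), and Proposition 2 applies. □

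## 4. BINARY OUTCOMES

For a binary outcome, polynomially many observations suffice if time is unlimited. Indeed the functions (1), clipped to $[-B,B]$, form a Vapnik–Chervonenkis subgraph class of polynomial dimension, so least squares succeeds. We now show that there is a computational obstruction.

The *continuous learning with errors* problem with noise $\sigma$ is to distinguish between two laws for independent pairs $(x,z)\in\mathbb R^d\times[-1/2,1/2)$, where $x\sim N(0,I_d)$. Under the null law, $z$ is uniform and independent of $x$. Under the alternative,
$$d^{1/2}u^Tx+w=k+z.\tag{13}$$
Here $k$ is an unobserved integer, $w\sim N(0,\sigma^2)$ is independent noise, and $u$ is a uniformly distributed unit vector common to all pairs.

Bruna et al. (2021) prove the following for inverse-polynomial $\sigma$. A polynomial-time test whose acceptance probabilities under the two laws differ by more than $1/2$ yields a polynomial-time quantum algorithm that approximates the length of the shortest vector in every lattice within a polynomial factor. In their normalization the frequency in (13) is $(2\pi d)^{1/2}$, which exceeds the required $2d^{1/2}$.

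**THEOREM 3 (HARDNESS).** *Consider the Bernoulli family with the logistic link and $B=2$. Suppose that a procedure learns* (1) *in time $n=n(d)\le2^{d/4}$ when $p=d^2$, $L=10d$, $\varepsilon=1/d$ and $U$ is empty. Then continuous learning with errors with $\sigma=(dn)^{-3}$ can be solved in time polynomial in $dn$. In particular, there is no polynomial-time learner unless the length of the shortest lattice vector can be approximated within a polynomial factor in quantum polynomial time.*

Rejection sampling from (13), followed by a polynomial embedding, has been used to prove hardness of learning noisy halfspaces (Diakonikolas et al., 2022; Tiegel, 2023). It places the covariates on many thin parallel slabs. We add a random dilation, which erases the signal on every slab except the one through the origin.

*Proof.* Let $d$ be large, and put $\kappa=1/(dn)$ and $h=\kappa^2$, so that $\sigma=\kappa h$. Discard each pair unless $|z|\le h$. For a retained pair, draw independently
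$$Y\sim\text{Bernoulli}\{\operatorname{expit}(z/h)\},\qquad J\sim\text{Uniform}[1,1+\kappa].$$
Let $Z$ be $Jx$, with coordinates rounded to multiples of $2^{-d}$ and truncated at $\pm2^d$. Let $X=\operatorname{vec}(ZZ^T)$. Under the null law, $Y$ is a fair coin independent of $(X,Z)$.

Under the alternative, fix $u$ and define
$$\eta=\frac{d^{1/2}u^TZ}{h}\,1\{d(u^TZ)^2\le4h^2\}.$$
This is model (1) with $\beta_1=0$, $\beta_2=d^{1/2}u/h$, $\omega=-\operatorname{vec}(uu^T)$ and $\gamma=-4h^2/d$. It satisfies $|\eta|\le2$. Let $Y^*$ be Bernoulli with mean $\mu=\operatorname{expit}(\eta)$ given $Z$. We show that $(Z,Y)$ and $(Z,Y^*)$ are within total variation distance $K\kappa$.

The density of a $N(0,d)$ variable modulo one lies between $1/2$ and $3/2$. Given $w$, the probability of retention therefore lies between $h$ and $3h$. Among retained pairs it follows that $E|w|\le3\sigma$ and $\operatorname{pr}(|w|>h/4)\le12\kappa$. Truncation occurs with probability $o(\kappa)$, and rounding changes $d^{1/2}u^TZ$ by at most $d2^{-d}\le\kappa h$. At a total cost of $K\kappa$, we may assume that $|w|\le h/4$ and that no truncation occurs.

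If $k=0$, then $d^{1/2}u^TZ$ is within $\kappa h$ of $J(z-w)$. The indicator in $\eta$ equals one, and
$$|\eta-z/h|\le2\kappa+2|w|/h.$$
Coupling $Y$ with $Y^*$ shows that this case contributes at most $K\kappa$.

If $k\ne0$, then $\eta=0$, so $Y^*$ is an independent fair coin. Let $x_\perp$ be the component of $x$ orthogonal to $u$; it is Gaussian and independent of $(k,z,w)$. With $\iota=(z-w)/k$, we have $|\iota|\le2h$ and
$$Jx=J(1+\iota)\{kd^{-1/2}u+x_\perp/(1+\iota)\}.$$
Given $(k,z,w)$, the law of $J(1+\iota)$ is within $K|\iota|/\kappa$ of that of $J$. The law of $x_\perp/(1+\iota)$ is within $K|\iota|d^{1/2}$ of that of $x_\perp$. Hence the conditional law of $Z$ is within $K\kappa$ of a law that depends on $k$ alone. Since $Y$ and $Z$ are independent given $(k,z,w)$, their joint law given $k$ may be replaced by a product law at a total cost of $K\kappa$.

Given $k$, the density of $z$ on $[-h,h]$ is proportional to $\exp[-(k+z)^2/\{2(d+\sigma^2)\}]$. Its logarithms at $z$ and $-z$ differ by at most $2|k|h/d$. As $\operatorname{expit}(z/h)-1/2$ is odd in $z$,
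$$|\operatorname{pr}(Y=1\mid k)-1/2|\le|k|h/d.$$
Since $E|k|\le Kd^{1/2}$, the total variation bound follows.

Now run the learner on transformed pairs, stopping it, and any evaluation of its output, after time $n$. Under the alternative, its input is within total variation distance $Kn\kappa=K/d$ of a sample from (1). With probability $0.9-o(1)$, therefore, $\hat\mu=\operatorname{expit}(\hat\eta)$ satisfies $E(\hat\mu-\mu)^2\le1/d$.

Among retained pairs, the event $k=0$ has probability at least $d^{-1/2}/K$, and on it $z$ is nearly uniform. Thus $E(\mu-1/2)^2\ge d^{-1/2}/K$. The Cauchy–Schwarz inequality and the total variation bound give
$$E\{(Y-1/2)(\hat\mu-1/2)\}\ge d^{-1/2}/K.$$
Under the null law this expectation is zero, whatever $\hat\mu$ is. Estimate it from $d^2$ further transformed pairs, and reject the null if the estimate exceeds $d^{-3/4}$. The rejection probability is $o(1)$ under the null and at least $0.9-o(1)$ under the alternative. With probability $1-o(1)$ the test needs only $O\{(n+d^2)/h\}$ original pairs. □

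*Remark* 4. The construction cannot be carried out with two trials. Two binary outcomes drawn from the same $z$ remain correlated on the slabs with $k\ne0$, where the model requires them to be independent. Theorem 2 uses exactly this second moment.

## 5. DISCUSSION

With a bounded linear predictor, latent supervision by Gaussian, Poisson or ten-trial binomial outcomes is possible in polynomial time without any linearity, density, margin or norm condition on the covariates. The features may overlap with the regressors, and both may be high-dimensional. Among the standard families, the Bernoulli is the only one not covered by Theorem 1 or 2, and Theorem 3 explains why. The same reduction excludes a quasi-polynomial learner for binary outcomes if continuous learning with errors with inverse quasi-polynomial noise has no quasi-polynomial algorithm.

These results concern what is computable in principle. The exponents are large, the model is assumed to be correctly specified, and we do not claim optimal sample sizes. Theorem 3 is a worst-case statement and does not by itself account for simulations with Gaussian features.

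Two questions remain open. The first is whether two or three binomial trials permit polynomial time. The second arises because the hard instances have a very large $\eta_2$ outside subgroup 2. Condition 1 allows this, and Theorems 1 and 2 cover it, but we do not know the complexity of the logistic model when $\eta_1$ and $\eta_2$ are both bounded for every subject.

## APPENDIX 1

We use the following algorithmic form of the transformation of Forster (2002), due to Diakonikolas et al. (2021). Given finitely many nonzero rational points in $\mathbb R^N$, one can compute in polynomial time a subspace $V$ of some dimension $k\ge1$ and a linear bijection $\Lambda:V\to\mathbb R^k$ with two properties. At least a fraction $k/N$ of the points lie in $V$. Over those points $x$, the vectors $\Lambda x/\|\Lambda x\|$ have second moment matrix at least $I_k/(2k)$.

**LEMMA 1.** *Let $\phi$ be a known rational vector of $N$ functions that includes the constant 1, and let $\rho\in[0,1]$ be known with $E\rho\ge\xi$. Functions $s$ and $\hat\phi$ as described in § 2·1 can be computed, with high probability, in time polynomial in $N$, $1/\xi$ and the cost of evaluating $\phi$ and $\rho$. The sample size is polynomial in $N$ and $1/\xi$.*

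*Proof.* Retain observations with probability $\rho$, and apply the result above to their values of $\phi$. Set $\hat\phi=\Lambda\phi/\|\Lambda\phi\|$ if $\phi\in V$, and $\hat\phi=0$ otherwise. For every unit $\theta$, the sample mean of $(\theta^T\hat\phi)^2$ is at least $1/(2N)$.

As $V$, $\Lambda$ and $\theta$ vary, these functions of $\phi$ take values in $[0,1]$. Their nontrivial superlevel sets are intersections of a subspace with the solution set of a quadratic inequality, and such sets have Vapnik–Chervonenkis dimension $O(N^2)$. A sample of polynomial size therefore makes all the means accurate to within $1/(4N)$. This proves the inequality in (3).

On $\{\phi\in V\}$, each $\ell\in\operatorname{span}\phi$ equals $\theta_\ell^T\Lambda\phi$ for some $\theta_\ell\in\mathbb R^k$, and every vector in $\mathbb R^k$ arises in this way. Let $\theta_1$ correspond to $\ell=1$. Put $s=1/(\|\theta_1\|\,\|\Lambda\phi\|)$ on $\{\phi\in V\}$, and $s=0$ elsewhere. Then $s\ell=\theta_\ell^T\hat\phi/\|\theta_1\|$, which gives the remaining assertions. □

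**LEMMA 2.** *For each $\alpha>0$ there is a $D$ such that, for every real polynomial $Q$ of degree at most two with $\|Q\|=1$, some polynomial $\pi$ of degree at most $D$ satisfies* (5). *Up to an inverse-polynomial additive error in* (5), *$\pi$ can be computed in polynomial time.*

*Proof.* Factor $Q=f_1f_2$ into complex polynomials of degree at most one and of equal norm. This norm is at least $2^{-1/4}$. Let $t_j$ minimize $|f_j|$ on $[r_-,r_+]$.

We have $|f_j(t)|\ge|t-t_j|/K$ on this interval. If the slope of $f_j$ is below a small constant, this holds because $|f_j|$ is bounded away from zero there. Otherwise $t_j$ is the projection of the root of $f_j$ onto the interval, so the distance from $t$ to the root is at least $|t-t_j|$. With $u_j=R^{-1}(t_j)$, it follows that
$$|Q\{R(u)\}|\ge|u-u_1|\,|u-u_2|/K_0\qquad(|u|\le B),$$
where $K_0$ does not depend on $Q$.

Apply the Weierstrass theorem to $R''$ to fix a polynomial $\bar\pi$ with $|R''-\bar\pi''|\le\alpha/K_0$ on $[-B,B]$. Let $\pi$ be $\bar\pi$ plus the affine interpolant of $R-\bar\pi$ at $u_1$ and $u_2$, taking the tangent if $u_1=u_2$. The interpolation remainder formula gives
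$$|R(u)-\pi(u)|\le\frac{\alpha}{2K_0}|u-u_1|\,|u-u_2|.$$
This proves (5) with $D=\max(1,\deg\bar\pi)$. For computation, move $u_1$ and $u_2$ to nearby distinct grid points; the bound changes by at most a constant times the mesh. □

## APPENDIX 2

**LEMMA 3.** *Let $O$ be an observable with $|O|\le K_1$, let $\psi$ be a known vector of functions, and let $0<\chi<1\le C$. There is a procedure that either reports failure or returns a known function $f$ with $|f|\le1$ and $E(fO)\ge\chi^2/(256K_1C)$. It does not report failure if some $\ell\in\operatorname{span}\psi$ has $E\ell^2\le C$ and $E(\ell O)\ge\chi$. These statements hold with high probability, and the time is polynomial in $K_1$, $C$, $1/\chi$ and the cost of evaluating $\psi$.*

*Proof.* Suppose such an $\ell$ exists, and let $\mathbb P_n$ be the empirical measure of a sample of polynomial size. By the Markov and Chebyshev inequalities, with probability at least $1/2$ both $\mathbb P_n\ell^2\le4C$ and $\mathbb P_n(\ell O)\ge\chi/2$.

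On this event, the least squares fit of $O$ on $\psi$, scaled so that $\mathbb P_n\hat\ell^2=1$, satisfies $\mathbb P_n(\hat\ell O)\ge\chi_1=\chi/(4C^{1/2})$. Clipping $\hat\ell$ at $\pm2K_1/\chi_1$ lowers this mean by at most $\chi_1/2$. Dividing by the clipping level gives $f$ with $|f|\le1$ and
$$\mathbb P_n(fO)\ge\chi_1^2/(4K_1)=\chi^2/(64K_1C).$$
Clipped linear functions form a Vapnik–Chervonenkis subgraph class of dimension linear in the length of $\psi$. Hence $E(fO)$ is at least half this value with high probability. Repeat independently, and return a candidate only after checking the stated bound on fresh observations. □

The next proof improves a prediction of several moments until no test function correlates with its residual. This scheme is borrowed from multicalibration (Hébert-Johnson et al., 2018; Jung et al., 2021). What is needed here is that, in model (1), three tests force the prediction to be accurate.

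**LEMMA 4.** *Let the family have order at least two, and let $\phi$ be a known vector of $N$ functions that includes the constant 1. There is a procedure that returns a bounded known function $g$ in time polynomial in $N$, $p$, $L$, $1/\varepsilon$ and the cost of evaluating $\phi$. If some $A_1,A_2\in\operatorname{span}\phi$ satisfy*
$$|e|\le1,\qquad ES^4\le\varepsilon^{-2},\qquad E\{e^2(1+S^2)\}\le10(\varepsilon/p)^2,$$
*then $E(r-g)^2\le K\varepsilon$ with high probability.*

*Proof.* The vector $G^*=a(1,r,r^2)$ lies in the compact convex set
$$\mathcal K=\{(G_0,G_1,G_2):a_-\le G_0\le a_+,\ G_1^2\le G_0G_2,\ G_2\le a_+r_+^2\}.$$
Maintain a known function $G$ with values in $\mathcal K$, initially constant. Put $g=G_1/G_0$ and $v=G_2-G_1^2/G_0$. Both are bounded, and $v\ge0$.

At each iteration, test whether $Ev>\varepsilon$ as in Remark 1. If so, normalize $(1,X)$ with respect to the weight $v/(a_+r_+^2)$ and call the resulting vector $\hat X$. Otherwise put $\hat X=0$. For $j=0,1,2$, apply Lemma 3 with
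$$O=H_j-G_j,\qquad\psi=(1,g,g^2,G_0,G_1,G_2)\otimes(1,\hat X)\otimes\phi^{\otimes4},$$
and with $\chi=(\varepsilon/p)^2$ and $C=K\varepsilon^{-2}$.

If a function $f$ is returned for some $j$, let $\chi'$ be the lower bound on $E(fO)$ in Lemma 3. Add $\chi'f$ to $G_j$ and project onto $\mathcal K$. By (2), this lowers $E\|G^*-G\|^2$ by at least $\chi'^2$. After polynomially many iterations, all three calls therefore report failure, and we return $g$.

For a polynomial $P(t)=c_0+c_1t+c_2t^2$, write
$$\mathcal R(P)=\sum_{j=0}^2c_j(G_j^*-G_j)=aP(r)-G_0P(g)-c_2v.$$
At termination,
$$E\mathcal R(P)\le3(\varepsilon/p)^2\quad\text{whenever each }c_j\in\operatorname{span}\psi\text{ and }Ec_j^2\le C.\tag{A1}$$
We apply (A1) three times.

*First test.* Let
$$\Gamma=G_2-SG_1+A_1A_2G_0=G_0(g-A)(g-A')+v,$$
and take $P(t)=-\Gamma(t-A_1)(t-A_2)$. Its coefficients lie in $\operatorname{span}\psi$ and are bounded by $K(1+S^2)$, so (A1) applies. We have
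$$\mathcal R(P)=\Gamma^2-\Gamma ae(r-A')\ge\Gamma^2/2-Ke^2(1+S^2).$$
Therefore $E\Gamma^2\le K(\varepsilon/p)^2$.

*Second test.* We show that $Ev\le K\varepsilon$. This is immediate unless the normalization was performed in the last iteration, so suppose that it was.

By Condition 3 the covariates have finite support. We may thus lower $\gamma$ slightly, without changing the subgroups, so that $\omega^TX-\gamma$ never vanishes. By (3), there is a function $q\in\operatorname{span}\hat X$ that is nonnegative on subgroup 2 and nonpositive on subgroup 1, with
$$|q|\le1,\qquad E(q^2v)\ge Ev/\{4(p+1)\}.$$
Take $P(t)=q(A_2-A_1)(t-g)$. Its coefficients lie in $\operatorname{span}\psi$ and are bounded by $K(1+|S|)$. Since $q(A_2-A_1)=|q|(A-A')$,
$$\mathcal R(P)=a|q|(A-A')(r-g).$$
Furthermore,
$$\begin{aligned}(A-A')(r-g)&=(A-g)^2-(g-A)(g-A')+(A-A')e\\&\ge(v-\Gamma)/G_0-K|e|(1+|S|).\end{aligned}$$
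As $|q|\ge q^2$ and $v\ge0$, it follows that
$$\mathcal R(P)\ge q^2v/K-K|\Gamma|-K|e|(1+|S|).$$
By (A1), the first test and the hypothesis on $e$, we obtain $E(q^2v)\le K\varepsilon/p$. Hence $Ev\le K\varepsilon$.

*Third test.* For $P(t)=(t-g)^2$, we have $\mathcal R(P)=a(r-g)^2-v$. Thus (A1) gives
$$a_-E(r-g)^2\le Ev+3(\varepsilon/p)^2\le K\varepsilon.\qquad\square$$
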